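\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\tl}{\underline t}

\begin{document}
\title{When Can a Weak Direction Be Ignored?\\ Separation and Relevance in Sample Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In sample selection without exclusion restrictions, a residual covariance matrix $\Sigma$ determines which coefficients are informative. Arga\~naraz and Escanciano obtain uniform Neyman-orthogonal inference when its nonzero eigenvalues are large relative to the first-step error $\delta$. We determine how far this separation can be relaxed. We assume fixed dimension, bounded covariates, coefficients and conditional second moments, overlap, smooth regressions on the propensity score, and $n^{-1/2}\le\delta\le n^{-1/4}$. For every linear target and every $\Sigma\preceq I$ of rank at least two, one formula bounds the minimax confidence-interval length from both sides, up to a constant factor and a constant rescaling of $\delta$. The critical separation is of order $\delta^2$. Above it, the oracle rate is attainable. Below it, a coefficient with relevance bounded away from zero has minimax length of order $\delta$: the first-step error enters at first order, whatever the method. The lower bound holds with a sparse logit propensity, even one with two nonzero coefficients. A single conservative confidence set, which uses no spectral threshold, attains the upper bound and is valid across all rank transitions.
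\end{abstract}

\section{Introduction}

Empirical studies of sample selection often lack an excluded covariate. The outcome coefficients are then identified, if at all, by nonlinearity in the propensity score, and some combinations of them are identified much better than others. Usually only one coefficient is of interest. If that coefficient is strongly relevant and its moment is Neyman-orthogonal, it is natural to hope that weakness in the other directions does no harm. This paper asks when that hope is justified.

Arga\~naraz and Escanciano (2026), henceforth AE, show that the informative directions are described by one matrix $\Sigma$, a weighted covariance of the covariates after residualizing on the propensity score. Their Anderson--Rubin--Neyman-Orthogonal (AR--NO) sets allow $\Sigma$ to be singular. Let $\nu$ measure the relevance of the target and let $\lambda$ bound the nonzero eigenvalues of $\Sigma$ from below. When the nuisance functions and $\Sigma$ are estimated at a common rate $\delta$, as under their primitive conditions, their uniform coverage result (Theorem~14) requires
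\begin{equation}\label{eq:AE}
\delta/\lambda\to0,\qquad \delta/\nu\to0,\qquad \sqrt n\,\delta^2/\nu\to0 .
\end{equation}
The first condition rules out eigenvalues that are small but not zero. AE report good simulated coverage in that region and leave its theory open. We ask which parts of \eqref{eq:AE} belong to their procedure and which to the statistical problem. All our results assume fixed dimension, boundedness, overlap, smooth regressions on the propensity score, and $n^{-1/2}\le\delta\le n^{-1/4}$. There are three contributions.

First, we prove a lower bound for each matrix $\Sigma\preceq I$ of rank at least two and each linear target. Let $\lambda_-$ be the largest eigenvalue not exceeding $\delta^2$. Up to constants, including one that rescales $\delta$, an eigendirection with eigenvalue $\lambda_j$ cannot be learned more accurately than
\begin{equation}\label{eq:intro}
\min\Bigl\{1,\ \frac1{\sqrt{n\lambda_j}}+\frac{\delta\sqrt{\lambda_-}}{\lambda_j}\Bigr\}.
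\end{equation}
The first fraction is the oracle standard error. The second says that directions with eigenvalues below $\delta^2$ are lost, and that they contaminate all other directions. The bound holds when the covariate law and the regressions on the propensity score are known, the latent errors are independent of the covariates, and the propensity is a sparse logit.

Second, we show that \eqref{eq:intro} is attainable. We adjust the residualized instruments by convex projections and invert the resulting moments. The confidence set is valid in finite samples for every $\Sigma$, including $\Sigma=0$. It needs no knowledge of the rank, the spectrum or $\delta$. It is conservative, so it establishes optimal rates and not exact asymptotic size.

Third, we locate the frontier in \eqref{eq:AE}. If $\lambda$ exceeds a large multiple of $\delta^2$, the oracle length $1/(\sqrt n\nu)$ is attainable in order, with no condition on $\sqrt n\delta^2/\nu$. If $\lambda$ is below a small multiple of $\delta^2$, the minimax length is of order $\min\{1,\delta/\nu\}$. Thus, even when $\nu$ is fixed and all coefficients are point identified, the best uniform rate can be that of the first step itself. In the leading configuration of AE, $\delta=n^{-1/3}$, the required separation can be lowered from $n^{-1/3}$ to $n^{-2/3}$, and no further.

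\subsection{Relation to the literature}

The model is that of Ahn and Powell (1993). Its failure of point identification under a linear selection index is studied by Chamberlain (1986) and Honor\'e and Hu (2020), and our least favorable laws are perturbations of that case. Pan and Zhang (2024) construct an orthogonal estimator under full identification. AE is the closest work, and we take from it the matrix $\Sigma$ and the linear form of the orthogonal moment. Song (2026) derives minimax slope rates near a singularity of the parametric Gaussian selection model, in which the propensity is finite-dimensional.

Impossibility results for weak identification, such as those of Dufour (1997) and Mikusheva and Sun (2022), concern a target that is itself weakly identified. Our main case has a strongly relevant target and a weak nuisance direction. For functionals of inverse problems, Severini and Tripathi (2012) give a necessary condition for root-$n$ estimation. Bennett et al.\ (2023) note that it is not sufficient and obtain root-$n$ inference under a stronger source condition. Corollary~\ref{cor:source} gives the minimax rate, in our model, on the whole scale between analogues of these two conditions. Graham and Rotnitzky (2026) perturb a null direction on which the target has a small loading, both at scale $n^{-1/2}$, and find that pathwise differentiability can fail. Example~\ref{ex:cliff} has a similar geometry. Here the perturbation remains hidden up to scale $\delta$, which changes the rate.

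We treat the first step as a black box of given accuracy, following Balakrishnan, Kennedy and Wasserman (2023). The sharp bounds in that paper, in Gu et al.\ (2026) and in Hu and Simchi-Levi (2026) concern well-conditioned problems and are of second order in the nuisance errors. To our knowledge, neither formula \eqref{eq:intro} nor the first-order bound for a strongly relevant coefficient has appeared before.

Two of our tools are standard. Second-moment bounds for sparse mixtures are used by Ingster, Tsybakov and Verzelen (2010) and, for confidence intervals, by Cai and Guo (2017). Choosing weights by a convex program with approximate balance constraints, and analyzing it through a feasible oracle solution, draws on Javanmard and Montanari (2014), Zubizarreta (2015), and Athey, Imbens and Wager (2018).

\subsection{Roadmap}

The two minimax bounds are stated in Section~\ref{sec:main}, and their consequences for separation and relevance in Section~\ref{sec:cons}. Section~\ref{sec:end} lists what remains open. The Appendix contains the proofs.

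\section{Minimax Length and the Relevance Spectrum}\label{sec:main}

\subsection{Setting}

We observe $n$ independent copies of $(Y,D,X)\sim\PP$, with $D\in\{0,1\}$ and $X\in\R^d$ for a fixed $d\ge2$. Let $T=\E[D\mid X]$. The motivating model is
\begin{equation}\label{eq:latent}
Y=D(X'\theta+U),\qquad D=\mathbf 1\{V\le T\},
\end{equation}
in which every covariate may enter both equations. Define
\[
h(t)=\begin{pmatrix}h_Y(t)\\ h_X(t)\end{pmatrix}
=\E\left[\begin{pmatrix}Y\\X\end{pmatrix}\Bigm|T=t\right],\qquad
\tilde X=X-h_X(T),\qquad \Sigma=\Sigma_\PP=\E[T\tilde X\tilde X'].
\]

\noindent\textbf{Notation.}
A prime denotes a transpose, a dot a derivative, and $\dagger$ a Moore--Penrose inverse. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_k$ for the $L_k(\PP)$ norm. The sample mean is $\E_n$, the empirical $L_k$ norm is $\|\cdot\|_{n,k}$, and $\|\cdot\|_n=\|\cdot\|_{n,2}$. The logistic distribution function is $\Lambda$, and $e_1=(1,0,\dots,0)'$. Fix $\tl\in(0,1/4]$ and $B\ge1$, and put $\mathcal I=[\tl,1-\tl]$. For a function $g$ on $\mathcal I$, let $\|g\|_*$ be the largest of $\sup\|g\|$, $\sup\|\dot g\|$ and the Lipschitz constant of $\dot g$. The closed unit ball of $\R^d$ is $\Theta$.

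\begin{assumption}[Model]\label{as:model}
(i) $T\in\mathcal I$, $\|X\|\le B$ and $\E[Y^2\mid X]\le B^2$ almost surely.
(ii) $h$ has a version on $\mathcal I$ with $\|h\|_*\le B$.
(iii) $\theta\in\Theta$, and $\E[Y\mid X]=TX'\theta+q(T)$ for some function $q$.
\end{assumption}

Part (iii) is equivalent to
\begin{equation}\label{eq:plm}
\E[Y\mid X]=h_Y(T)+T\tilde X'\theta,\qquad\theta\in\Theta.
\end{equation}
Nothing is assumed about the rank of $\Sigma$, so $\theta$ need not be identified.

A \emph{first step} $\hat\eta$ consists of a propensity estimate $\hat T=\hat T(X)\in\mathcal I$ and estimates $\hat h,\hat h_1:\mathcal I\to\R^{1+d}$ of $h$ and $\dot h$. These are nonrandom measurable functions, as they are after conditioning on an independent training sample.

\begin{assumption}[First-step accuracy]\label{as:first}
For the version of $h$ in Assumption~\ref{as:model},
\[
\|\hat T-T\|_4+\|\hat h(\hat T)-h(\hat T)\|_4+\|\hat h_1(\hat T)-\dot h(\hat T)\|_4\le\delta .
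\]
\end{assumption}

These errors are controlled by the general first-step conditions of AE (their Assumption~10). Throughout, we maintain
\begin{equation}\label{eq:range}
n^{-1/2}\le\delta\le n^{-1/4},
\end{equation}
the usual range for debiased machine learning. Let $\mathcal M(\hat\eta,\delta)$ be the set of pairs $(\PP,\theta)$ satisfying Assumptions~\ref{as:model} and~\ref{as:first}.

\subsection{The rate and overview of the results}

Let $u_1,\dots,u_d$ be orthonormal eigenvectors of $\Sigma$, with eigenvalues $\lambda_1,\dots,\lambda_d$.

\begin{definition}[Feasible rate]\label{def:rate}
For any $\delta>0$, let $\lambda_-(\delta)$ be the largest eigenvalue of $\Sigma$ not exceeding $\delta^2$, or zero if there is none. For $c\in\R^d$, put
\[
\rho_j(\delta)=\min\Bigl\{1,\ \frac1{\sqrt{n\lambda_j}}+\frac{\delta\sqrt{\lambda_-(\delta)}}{\lambda_j}\Bigr\},\qquad
R_n(c,\Sigma,\delta)=\Bigl\{\sum_{j=1}^d\rho_j(\delta)^2(c'u_j)^2\Bigr\}^{1/2},
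\]
with $\rho_j(\delta)=1$ when $\lambda_j=0$.
\end{definition}

The rate does not depend on the choice of eigenvectors and is nondecreasing in $\delta$. Note that $\rho_j(\delta)=1$ whenever $\lambda_j\le\delta^2$.

A \emph{confidence set} $\mathcal C$ is a subset of $\R$ that depends on the sample and has a measurable graph. Its length $|\mathcal C|$ is its Lebesgue measure, so disconnected sets are allowed. An estimator is covered by centering an interval at it.

\begin{definition}[Minimax length]
Fix $\alpha\in(0,1)$ and a set $\mathcal S$ of matrices with $0\preceq\Sigma\preceq I$. The minimax length $L_n(c,\mathcal S,\delta)$ is the infimum of the numbers $\ell>0$ with the following property: for every first step $\hat\eta$ there is a confidence set $\mathcal C$ such that
\[
\PP^n\{c'\theta\in\mathcal C,\ |\mathcal C|\le\ell\}\ge1-\alpha
\quad\text{for all }(\PP,\theta)\in\mathcal M(\hat\eta,\delta)\text{ with }\Sigma_\PP\in\mathcal S .
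\]
\end{definition}

Theorems~\ref{th:lower} and~\ref{th:upper} bound $L_n$ on both sides by $R_n$. Table~\ref{tab} previews what this implies for the first coefficient.

\begin{table}[ht]
\centering\small
\caption{Minimax length for $\theta_1$}\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
Restriction on $\Sigma$ & Order of $L_n$ & Result\\
\midrule
Relevance $\nu$, separation $\lambda>A^2\delta^2$ & $1/(\sqrt n\nu)$ & Corollary~\ref{cor:sep}(i)\\
Relevance $\nu$, separation $\lambda\le\delta^2/A^2$ & $\min\{1,\delta/\nu\}$ & Corollary~\ref{cor:sep}(ii)\\
Source condition of order $\beta\in[1,2]$ & $n^{-1/2}+\delta^\beta$ & Corollary~\ref{cor:source}\\
$\Sigma=\operatorname{diag}(\nu^2,\delta^2/A^2)$, $\nu>A\delta$ & $1/(\sqrt n\nu)+\delta^2/\nu^2$ & Example~\ref{ex:leak}\\
\bottomrule
\end{tabular}

\smallskip
\parbox{.9\linewidth}{\footnotesize\emph{Notes:} $A$ is the constant of Corollary~\ref{cor:minimax}. The classes and the ranges of $\nu$ and $\lambda$ are specified in Section~\ref{sec:cons}.}
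\end{table}

\subsection{Lower Bound}

An informal example shows the mechanism. Let the selection index be $X_2+\delta X_1+\delta N$, where $X_1$ is standardized and $N$ is a standardized nonlinear term that the sample is too small to locate. Then $\tilde X_1\approx X_1$ and $\tilde X_2\approx-\delta(X_1+N)$. About half of the variance of $\tilde X_1$ survives partialling out $\tilde X_2$, so $\theta_1$ is strongly relevant. That calculation, however, uses $N$. Without knowledge of $N$, the data look like a linear-index model, in which $\theta$ can move along $(\delta,1)'$ and the selection correction absorbs the change. A movement of order one in $\theta_2$ thus conceals a movement of order $\delta$ in $\theta_1$.

For the formal result, let $s$ and $p$ be any positive integers with
\begin{equation}\label{eq:sp}
p\ge s^3,\qquad s\delta^2\le1,\qquad \delta^2\le s\log p/n .
\end{equation}
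One may always take $s=1$ and $p$ large.

\begin{theorem}[Lower bound]\label{th:lower}
There are constants $B_0,A_0,C_0\ge1$, depending only on $(d,\tl)$, with the following property. Let $B\ge B_0$, let \eqref{eq:range} and \eqref{eq:sp} hold, let $0\preceq\Sigma\preceq I$ have rank at least two, and let $c\ne0$. Then there are a first step $\hat\eta$ and a family $\mathcal H\subset\mathcal M(\hat\eta,\delta)$, with $\Sigma_\PP=\Sigma$ throughout, such that for every confidence set $\mathcal C$ and every $\ell>0$,
\begin{equation}\label{eq:lower}
\inf_{(\PP,\theta)\in\mathcal H}\PP^n\{c'\theta\in\mathcal C,\ |\mathcal C|\le\ell\}
\le C_0\Bigl\{\frac{\ell}{R_n(c,\Sigma,\delta/A_0)}\Bigr\}^{1/2}.
\end{equation}
The family also satisfies the following.
\begin{enumerate}
\item[(i)] The law of $X$ and the function $h$ are the same throughout $\mathcal H$, and $\hat\eta$ reports $h$ and $\dot h$ without error.
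\item[(ii)] Each propensity is a logit with at most $s+1$ nonzero coefficients in a common dictionary of $p+1$ bounded orthogonal functions of $X$.
\item[(iii)] Each law is generated by \eqref{eq:latent} with $(U,V)$ independent of $X$.
\item[(iv)] Assumption~6 of AE and the coefficient and fourth-moment bounds in their condition (P1) hold, with constants depending only on $d$.
\end{enumerate}
\end{theorem}

The first step is the same for all members of $\mathcal H$, and $\mathcal C$ may use the sample in any way. The bound therefore applies also to procedures that re-estimate the nuisance functions, exploit sparsity or use higher-order corrections. When the last inequality in \eqref{eq:sp} is an equality, $\delta$ is the usual lasso rate. By \eqref{eq:lower}, a set whose length is uniformly of smaller order than the rate has worst-case coverage tending to zero.

\begin{remark}[From a kernel to a cone]
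In AE, the directions that nuisance variation can offset form the subspace $\ker\Sigma$. Theorem~\ref{th:lower} rests on its enlargement to the cone
\[
\mathcal K(\Sigma,\delta)=\{v:\|\Sigma v\|^2\le\delta^2\,v'\Sigma v\}.
\]
A vector $v$ lies in this cone exactly when $(\Sigma-H)v=0$ for some $H$ with $0\preceq H\preceq\Sigma$ and $\|H\|\le\delta^2$. Indeed, such an $H$ gives $\|\Sigma v\|^2=\|Hv\|^2\le\delta^2v'Hv=\delta^2v'\Sigma v$. Conversely, take $H=\Sigma vv'\Sigma/(v'\Sigma v)$, or $H=0$ if $\Sigma v=0$. The proof builds laws in which the part $H$ of the residual covariance comes from an undetectable term in the propensity.
\end{remark}

\subsection{Attainability}

The confidence set has two tuning constants, $K_1$ and $K_2$, and is built in three steps. All minimizers and eigenvectors are chosen measurably.

\paragraph{Generated variables.}
Let $\check h=(\check h_Y,\check h_X')'$ minimize
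\begin{equation}\label{eq:smooth}
\|g(\hat T)-\hat h(\hat T)\|_{n,4}+\|\dot g(\hat T)-\hat h_1(\hat T)\|_{n,4}
\quad\text{subject to }\|g\|_*\le B .
\end{equation}
A minimizer exists because the constraint set is compact in $C^1(\mathcal I)$. As in AE, form
\begin{gather*}
\hat X=X-\check h_X(\hat T),\qquad
\hat m=Y-\check h_Y(\hat T)-\dot{\check h}_Y(\hat T)(D-\hat T),\\
\hat r=D\hat X-\hat T\,\dot{\check h}_X(\hat T)(D-\hat T).
\end{gather*}

\paragraph{Balanced instruments.}
Let $\hat u_1,\dots,\hat u_d$ be orthonormal eigenvectors of $\E_n[\hat X\hat X']$, with eigenvalues $\hat\sigma_j^2$. Define the imbalance of $\varphi\in\R^n$ by
\[
\operatorname{Imb}(\varphi)=\sup_{g\in\mathcal G_n}|\E_n[\varphi\, g(\hat T)]|,\qquad
\mathcal G_n=\{g:\mathcal I\to\R:\ \|g\|_*\le1,\ \|\dot g(\hat T)\|_{n,4}\le n^{-1/4}\}.
\]
For $j=1,\dots,d$, solve the convex projection problem
\begin{equation}\label{eq:proj}
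\varphi_j=\arg\min_{\varphi\in\R^n}\bigl\{\|\varphi-\hat X'\hat u_j\|_n:\ \operatorname{Imb}(\varphi)\le K_1\hat\sigma_j/\sqrt n\bigr\}.
\end{equation}

\paragraph{Inversion.}
Set
\[
\hat\Theta=\bigl\{\vartheta\in\Theta:\ |\E_n[\varphi_j(\hat m-\hat r'\vartheta)]|\le K_2\hat\sigma_j/\sqrt n,\ j=1,\dots,d\bigr\}.
\]
This set is convex, so $\{c'\vartheta:\vartheta\in\hat\Theta\}$ is an interval. No eigenvalue is compared with a threshold. The constraint in \eqref{eq:proj} makes the bias of each moment proportional to the scale $\hat\sigma_j$ of its own instrument. This is what removes the last condition in \eqref{eq:AE}.

\begin{theorem}[Attainability]\label{th:upper}
There are constants $K_1,K_2,A_1,C_1\ge1$, depending only on $(d,\tl,B,\alpha)$, with the following property. Let \eqref{eq:range} hold. For every first step and every $(\PP,\theta)\in\mathcal M(\hat\eta,\delta)$, with probability at least $1-\alpha$,
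\[
\theta\in\hat\Theta\qquad\text{and}\qquad
\sup_{\vartheta\in\hat\Theta}|c'(\vartheta-\theta)|\le C_1R_n(c,\Sigma_\PP,A_1\delta)\quad\text{for all }c\in\R^d .
\]
\end{theorem}

From now on $B\ge B_0$ and $A=\max\{A_0,A_1\}$. The symbol $\asymp$ denotes equality up to factors depending only on $(d,\tl,B,\alpha)$.

\begin{corollary}[Minimax length]\label{cor:minimax}
Let \eqref{eq:range} hold, and let $\mathcal S_{\ge2}$ consist of the matrices in $\mathcal S$ of rank at least two. For a constant $C$ depending only on $(d,\tl,B,\alpha)$,
\[
C^{-1}\sup_{\Sigma\in\mathcal S_{\ge2}}R_n(c,\Sigma,\delta/A)\le L_n(c,\mathcal S,\delta)\le C\sup_{\Sigma\in\mathcal S}R_n(c,\Sigma,A\delta).
\]
In particular, $L_n(c,\{\Sigma\},\delta)\asymp R_n(c,\Sigma,\delta)$ if $\Sigma$ has rank at least two and no eigenvalue in $(\delta^2/A^2,A^2\delta^2]$.
\end{corollary}

The lower bound allows the procedure to know $\Sigma$, whereas $\hat\Theta$ does not use it. Outside that window of eigenvalues, adapting to $\Sigma$ therefore costs only a constant factor.

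\section{Separation and Relevance}\label{sec:cons}

\subsection{The separation frontier}

The relevance of $\theta_1$ is measured by $\Sigma^{(1)}=\min\{v'\Sigma v:e_1'v=1\}$. This equals $1/(e_1'\Sigma^\dagger e_1)$ if $e_1\in\operatorname{Range}(\Sigma)$, and zero otherwise. It agrees with the squared relevance of AE up to a factor $1/\tl$, and their concentration parameter $\mathrm{CP}_n$ is of order $n\Sigma^{(1)}$. Their conditions (P1)--(P2) correspond to
\[
\mathcal S(\nu,\lambda)=\{0\preceq\Sigma\preceq I:\ \Sigma^{(1)}\ge\nu^2,\ \text{all nonzero eigenvalues are at least }\lambda\}.
\]
A positive $\Sigma^{(1)}$ is at least the smallest nonzero eigenvalue, so we take $\lambda\le\nu^2$.

\begin{corollary}[Separation frontier]\label{cor:sep}
Let \eqref{eq:range} hold and $0<\lambda\le\nu^2\le1/2$.
\begin{enumerate}
\item[(i)] If $\lambda>A^2\delta^2$, then $L_n(e_1,\mathcal S(\nu,\lambda),\delta)\asymp1/(\sqrt n\,\nu)$.
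\item[(ii)] If $\lambda\le\delta^2/A^2$, then $L_n(e_1,\mathcal S(\nu,\lambda),\delta)\asymp\min\{1,\delta/\nu\}$.
\end{enumerate}
In each case the lower bound holds at a single positive definite $\Sigma$.
\end{corollary}

With $\nu^2=1/2$, part (ii) gives length of order $\delta$ although $\theta$ is point identified and $\mathrm{CP}_n$ is of order $n$. If $\sqrt n\delta\to\infty$, relevance of the target alone therefore cannot deliver uniform root-$n$ inference.

\begin{remark}[Comparison with the AR--NO frontier]
The lasso and spline first steps of AE have $\delta=n^{-1/3}$ up to logarithms. With nested splitting, their theorem then needs $\lambda\gg n^{-1/3}$ and $\mathrm{CP}_n\gg n^{2/3}$. Corollary~\ref{cor:sep} gives the oracle rate once $\lambda\gg n^{-2/3}$, which permits any $\mathrm{CP}_n\gg n^{1/3}$. If $\lambda\ll n^{-2/3}$ and $\nu$ is fixed, the minimax length is of order $n^{-1/3}$. The latter bound holds under their sparsity restriction $s\log(p\vee n)\lesssim n^{1/3}$: for large $n$, take $p=n$ and $s=\lceil n^{1/3}/\log n\rceil$ in \eqref{eq:sp}.
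\end{remark}

\begin{remark}[Two nonzero coefficients suffice]
Take $s=1$ and $\delta=(\log p/n)^{1/2}$, with $1\le\log p\le\sqrt n$. Theorem~\ref{th:lower}, applied to the matrix in Corollary~\ref{cor:sep}(ii) with $\nu^2=1/2$, gives a lower bound of order $(\log p/n)^{1/2}$. Uniform root-$n$ inference on a strongly relevant coefficient thus fails as soon as $p\to\infty$, even if the logit has only two nonzero coefficients.
\end{remark}

\subsection{The order of the first-step bias}

An alternative to separation is to limit the loading of the target on weak directions. For $\beta\in[1,2]$, consider the source condition
\[
\mathcal S_\beta=\{0\preceq\Sigma\preceq I:\ e_1\in\operatorname{Range}(\Sigma),\ e_1'(\Sigma^\dagger)^\beta e_1\le2\}.
\]
The case $\beta=1$ bounds the oracle variance. It is a uniform, finite-dimensional analogue of the condition of Severini and Tripathi (2012). The case $\beta=2$ is the corresponding analogue of the condition of Bennett et al.\ (2023).

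\begin{corollary}[Order of the bias]\label{cor:source}
Under \eqref{eq:range}, $L_n(e_1,\mathcal S_\beta,\delta)\asymp n^{-1/2}+\delta^\beta$ for every $\beta\in[1,2]$.
\end{corollary}

Root-$n$ length over $\mathcal S_\beta$ is therefore possible if and only if $\delta\lesssim n^{-1/(2\beta)}$. On this scale, the familiar $n^{-1/4}$ rule is correct only at $\beta=2$.

\subsection{Two examples}

Both examples have $d=2$, and $L_n$ abbreviates $L_n(e_1,\{\Sigma\},\delta)$.

\begin{example}[Length is not monotone in the weak eigenvalue]\label{ex:cliff}
Let $\Sigma=I-(1-\mu)uu'$, where $0<\mu\le1/2$ and $u$ is a unit vector with $(e_1'u)^2=\mu$. The eigenvalues are $1$ and $\mu$, and $\Sigma^{(1)}=1/(2-\mu)$ hardly varies with $\mu$. Nevertheless,
\[
L_n\asymp
\begin{cases}
n^{-1/2}+\sqrt\mu,&\mu\le\delta^2/A^2,\\
n^{-1/2},&\mu>A^2\delta^2 .
\end{cases}
\]
As the nuisance direction becomes better identified, the length rises from order $n^{-1/2}$ to order $\delta$. It then returns to order $n^{-1/2}$ when $\mu$ grows by a further constant factor.
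\end{example}

\begin{example}[An uncorrelated weak direction]\label{ex:leak}
Let $\Sigma=\operatorname{diag}(\nu^2,\mu)$, with $A\delta<\nu\le1$ and $0<\mu\le\delta^2/A^2$. The target has no loading on the weak direction, yet
\[
L_n\asymp\frac1{\sqrt n\,\nu}+\frac{\delta\sqrt\mu}{\nu^2}.
\]
At $\mu=\delta^2/A^2$, the oracle rate is attainable if and only if $\sqrt n\delta^2/\nu$ is bounded. The last quantity in \eqref{eq:AE} plays no role in the rate under separation, but here it marks the exact boundary.
\end{example}

\section{Concluding Remarks}\label{sec:end}

Under our assumptions, a nuisance direction can be ignored for the purpose of rates if its eigenvalue is zero or well above $\delta^2$. Positive eigenvalues below $\delta^2$ can impose a first-order cost on a strongly relevant coefficient, and Definition~\ref{def:rate} quantifies that cost.

Three limits of the analysis should be kept in mind. We locate the transition only up to the factor $A$. The set $\hat\Theta$ uses the bounds in Assumption~\ref{as:model} and is conservative; we have not shown that the exact chi-squared limit of AE extends to $\lambda\gg\delta^2$. Finally, the lower bound is a worst case over first steps of a given accuracy, and it uses an oscillating dictionary. Further knowledge about the propensity, such as smoothness, may permit shorter intervals.

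\appendix
\section*{Appendix: Proofs}

\section{Preliminaries}

In this section and in Section~\ref{app:lower}, $C$ denotes constants that depend at most on $(d,\tl)$.

\subsection{A bound along a segment}

\begin{lemma}[Segment bound]\label{lem:segment}
Let $\mathcal H$ be a set of pairs $(\PP,\theta)$, let $c'v\ne0$, and let $\QQ$ be a law. Suppose that for each $\tau\in[0,1]$ there is a finite mixture $\bar\PP_\tau$ of laws $\PP^n$ with $(\PP,\tau v)\in\mathcal H$ such that $\int(d\bar\PP_\tau/d\QQ^n)^2d\QQ^n\le K$. Then the left side of \eqref{eq:lower} is at most $(K\ell/|c'v|)^{1/2}$.
\end{lemma}

\begin{proof}
Let $E_\tau=\{\tau c'v\in\mathcal C,\ |\mathcal C|\le\ell\}$. Fubini's theorem gives $\int_0^1\QQ^n(E_\tau)\,d\tau\le\ell/|c'v|$, so $\QQ^n(E_\tau)\le\ell/|c'v|$ for some $\tau$. By Cauchy--Schwarz, $\bar\PP_\tau(E_\tau)\le(K\ell/|c'v|)^{1/2}$. Some component of the mixture satisfies the same bound.
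\end{proof}

\subsection{A canonical design}

Let $2\le r\le d$, and let $W=(W_1,\dots,W_r)'$ be uniform on $[-1,1]^r$. Let $\xi_k\in\{-1,1\}$ encode the $k$th binary digit of $|W_2|$. The $\xi_k$ are independent symmetric signs, independent of $W_1$. For a finite nonempty set $J$ of positive integers and a number $a>0$ with $a|J|^{1/2}\le1/8$, define
\[
N_J=a|J|^{-1/2}\sum_{k\in J}\xi_k,\qquad S=W_1+N_J\sin(\pi W_1),\qquad T=\Lambda(S).
\]
Then $|N_J|\le1/8$, $\E N_J=0$, $\E N_J^2=a^2$ and $\E N_J^4\le3a^4$. Put $\bar w(x)=\E[W_1\mid S=x]$, $\tilde W=W-\E[W\mid S]$ and $\sigma^2=\E[T\tilde W_1^2]$. The law of $(W_1,S)$, and hence $\bar w$ and $\sigma$, depend on $J$ only through $|J|$.

\begin{lemma}[Canonical design]\label{lem:design}
\leavevmode
\begin{enumerate}
\item[(i)] $S$ has support $[-1,1]$. The function $\bar w$ has a smooth version on $\R$. On each compact interval, it and its first two derivatives are bounded uniformly in $(a,J)$. On $[-1,1]$, $|\bar w(x)-x|\le Ca^2$.
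\item[(ii)] $\tilde W=(W_1-\bar w(S),W_2,\dots,W_r)'$ and $\E[T\tilde W\tilde W']=\operatorname{diag}(\sigma^2,1/6,\dots,1/6)$.
\item[(iii)] $\sigma\ge a/26$ and $\|\tilde W_1\|_4\le3a$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $|z|\le1/8$, the map $w\mapsto w+z\sin(\pi w)$ is an increasing bijection of $\R$ that fixes $\pm1$ and has derivative in $[1/2,3/2]$. Its inverse $w(x,z)$ is jointly smooth, with $w(x,0)=x$ and partial derivative $w_x\in[2/3,2]$. Given $N_J=z$, the index $S$ has density $w_x(x,z)/2$ on $[-1,1]$. By Bayes' rule,
\[
\bar w(x)=\frac{\E[w(x,N_J)\,w_x(x,N_J)]}{\E[w_x(x,N_J)]}.
\]
This formula defines $\bar w$ on $\R$. The denominator is at least $2/3$, which gives the derivative bounds. A second-order expansion in $z$, with $\E N_J=0$, shows that the numerator is $x+O(a^2)$ and the denominator is $1+O(a^2)$, uniformly on $[-1,1]$.

(ii) For $k\ge2$, changing the sign of $W_k$ preserves the law of $W$ and leaves $(W_1,S)$ unchanged. Hence $\E[W_k\mid S]=0$, and the off-diagonal entries vanish. Changing the sign of $W_1$ turns $S$ into $-S$ and $T$ into $1-T$. Hence $\E[T\mid W_2,\dots,W_r]=1/2$, and $\E[TW_k^2]=1/6$ for $k\ge2$.

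(iii) Let $x\in[3/8,5/8]$. Then $w(x,z)\in[1/4,3/4]$, so $w_z=-\sin(\pi w)\,w_x\le-1/3$. The law of $N_J$ given $S=x$ has density at least $1/3$ with respect to its unconditional law. Therefore
\[
\operatorname{Var}(W_1\mid S=x)\ge\tfrac13\operatorname{Var}\{w(x,N_J)\}\ge a^2/27 .
\]
The event $S\in[3/8,5/8]$ has probability at least $1/12$, and $T\ge1/2$ on it. Thus $\sigma^2\ge a^2/648\ge(a/26)^2$. Finally, $\tilde W_1=(W_1-S)-\E[W_1-S\mid S]$, so $\|\tilde W_1\|_4\le2\|N_J\|_4\le3a$.
\end{proof}

\subsection{Laws with a prescribed residual covariance}

Let $0\preceq\Sigma\preceq I$ have rank $r\ge2$, and write $\Sigma=FF'$ with $F$ of size $d\times r$. Set
\[
M=F\operatorname{diag}(1/\sigma,\sqrt6,\dots,\sqrt6),\qquad X=MW .
\]
Since $M$ is injective, $W$ and $T$ are functions of $X$. By Lemma~\ref{lem:design},
\begin{equation}\label{eq:designX}
h_X(t)=Me_1\,\bar w(\Lambda^{-1}(t)),\qquad\tilde X=M\tilde W,\qquad\E[T\tilde X\tilde X']=\Sigma .
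\end{equation}
Define $\PP_{J,\theta}$ by drawing $D$ given $X$ from the Bernoulli law with mean $T$ and setting
\[
Y=D(\tilde X'\theta+\varepsilon),
\]
where $\varepsilon$ is independent of $(D,X)$ and has the standard logistic density $f$. The first two derivatives of $\log f$ are bounded by one in absolute value.

\begin{lemma}[Membership in the model]\label{lem:member}
There are $B_0$ and $b\in(0,1/2]$, depending only on $(d,\tl)$, such that the following holds whenever $\|Fe_1\|\le208\sigma$ and $\|\theta\|\le b$. The pair $(\PP_{J,\theta},\theta)$ satisfies Assumption~\ref{as:model} for $B\ge B_0$, with $h_Y=0$. It also has properties (iii) and (iv) of Theorem~\ref{th:lower}.
\end{lemma}

\begin{proof}
Since $\|F\|\le1$, we have $\|M\|\le211$. The support of $T$ is $[\Lambda(-1),\Lambda(1)]\subset(1/4,3/4)$. Also $\E[Y\mid X]=T\tilde X'\theta$, so $h_Y=0$ and $q(t)=-t\,h_X(t)'\theta$. Assumption~\ref{as:model} follows from \eqref{eq:designX} and Lemma~\ref{lem:design}(i).

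\emph{Independent latent errors.} Let $m(t)=-h_X(t)'\theta$ on the support of $T$, extended continuously by constants to $[0,1]$. For $b$ small enough, $m$ is Lipschitz with constant one. Since $|\dot f|\le f$, the function
\[
\partial_t\{t f(u-m(t))\}=f(u-m(t))-t\,\dot m(t)\,\dot f(u-m(t))
\]
is nonnegative. Its integral over $(0,t]$ is $tf(u-m(t))$, so it is a probability density on $\R\times(0,1)$. Give $(U,V)$ this density, independently of $X$. Then $V$ is uniform, and $U$ given $V\le t$ has density $f(\cdot-m(t))$. Hence \eqref{eq:latent} generates $\PP_{J,\theta}$.

\emph{The conditions of AE.} Their Assumption~6 requires an interior interval as the support of $T$, two bounded continuous derivatives of $q$ and $h_X$ near it, finite fourth moments, and finite location information for the selected outcome. All of these hold by construction. It also requires bounded conditional third moments and a uniformly nonsingular conditional covariance for the residual pair
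\[
(D-T,\ Y-\E[Y\mid X])=(D-T,\ \tilde X'\theta\,(D-T)+D\varepsilon).
\]
This is a bounded unit-triangular transformation of $(D-T,D\varepsilon)$, whose conditional covariance is $\operatorname{diag}(T(1-T),T\pi^2/3)$. Both requirements follow.

The oracle score in (P1) is the product of a linear form $\varphi$ in $\tilde X$ and a residual that here differs from $Y$ by a bounded variable. The required bound is that its $L_4$ norm be at most $C\|\varphi\|_2$. The residual has bounded conditional fourth moment. Writing $\varphi=x'\tilde W$, Lemma~\ref{lem:design} gives
\[
\|\varphi\|_4\le3a|x_1|+\sum_{k\ge2}|x_k|\le C\{\E[T\varphi^2]\}^{1/2}\le C\|\varphi\|_2 ,
\]
which completes the verification.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}

\subsection{Proofs for the Lower Bound}\label{app:lower}

\begin{lemma}[Undetectable directions]\label{lem:hidden}
There are $\gamma\in(0,1/8]$ and $K$, depending only on $(d,\tl)$, such that the following holds under \eqref{eq:range} and \eqref{eq:sp}. Use the canonical design with $a=\gamma\delta$ and $|J|=s$, and let $v$ satisfy
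\[
\|v\|\le b,\qquad\Sigma v\ne0,\qquad\|\Sigma v\|^2\le\sigma^2\,v'\Sigma v .
\]
Then there are a factor $F$ with $\|Fe_1\|\le\sigma$, a law $\QQ$ and a prior on the sets $J\subset\{1,\dots,p\}$ of size $s$ such that, for every $\tau\in[0,1]$, the mixture $\bar\PP_\tau$ of the laws $\PP_{J,\tau v}^n$ satisfies $\int(d\bar\PP_\tau/d\QQ^n)^2d\QQ^n\le K$.
\end{lemma}

\begin{proof}
The design is well defined because $a\sqrt s\le\gamma\le1/8$.

\emph{Choice of the factor.} Multiplying any factor of $\Sigma$ on the right by an orthogonal matrix, we can arrange that $F'v=(v'\Sigma v)^{1/2}e_1$. Then $\Sigma v=(v'\Sigma v)^{1/2}Fe_1$, so $\|Fe_1\|\le\sigma$ and $\|Me_1\|\le1$. Moreover, $M'v=\kappa e_1$ with $|\kappa|=|v'Me_1|\le1$. Consequently,
\[
\tilde X'v=\kappa\{W_1-\bar w(S)\}.
\]

\emph{One observation.} Under $\QQ$, let $X$ have the same law as before, let $D$ given $X$ be Bernoulli with mean $\Lambda(W_1)$, and let $Y=D\varepsilon$. Under this law the signs $\xi_k$ are independent of $O=(W_1,D,Y)$. Fix $\tau$. The likelihood ratio is $d\PP_{J,\tau v}/d\QQ=G(N_J,O)$, where, with $x=W_1+z\sin(\pi W_1)\in[-1,1]$,
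\[
G(z,O)=\Bigl\{\frac{\Lambda(x)}{\Lambda(W_1)}\,\frac{f(Y-\tau\kappa[W_1-\bar w(x)])}{f(Y)}\Bigr\}^{D}
\Bigl\{\frac{1-\Lambda(x)}{1-\Lambda(W_1)}\Bigr\}^{1-D}.
\]
By Lemma~\ref{lem:design}(i) and the bounds on the derivatives of $\log f$, the function $\log G$ and its first two $z$-derivatives are bounded by $C$ for $|z|\le1/8$. The same then holds for $G$. In addition, $|\log G(0,O)|\le|W_1-\bar w(W_1)|\le Ca^2$.

Write $G_J=G(N_J,O)$ and $\bar G=\E_\QQ[G_J\mid O]$; the latter does not depend on $J$. A second-order expansion in $z$ gives $|\bar G-1|\le Ca^2$. Since $\E_\QQ\bar G=1$, it follows that $\E_\QQ\bar G^2\le1+Ca^4$.

Now let $J_1$ and $J_2$ have size $s$. Given $O$ and the signs indexed by $J_1\cap J_2$, the variables $G_{J_1}$ and $G_{J_2}$ are independent with a common mean, say $G_{12}$. Hence
\[
\E_\QQ[G_{J_1}G_{J_2}\mid O]=\bar G^2+\operatorname{Var}_\QQ(G_{12}\mid O).
\]
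Changing one shared sign changes $G_{12}$ by at most $Ca/\sqrt s$. By the Efron--Stein inequality, a function of independent variables that changes by at most $c_k$ with its $k$th argument has variance at most $\frac14\sum_kc_k^2$ (Boucheron, Lugosi and Massart, 2013, Corollary~3.2). Thus, for a constant $C_2$ that does not depend on $\gamma$,
\[
\E_\QQ[G_{J_1}G_{J_2}]\le1+C_2a^4+C_2a^2|J_1\cap J_2|/s .
\]

\emph{The mixture.} Take $s$ disjoint blocks of size $\lfloor p/s\rfloor$ in $\{1,\dots,p\}$. Form $J$ by drawing one index uniformly and independently from each block. For independent draws $J_1$ and $J_2$, the overlap is binomial with $s$ trials and success probability at most $2s/p$. Therefore $\E\exp(y|J_1\cap J_2|)\le\exp(2s^2e^y/p)$ for $y\ge0$. Choose $\gamma\le1/8$ with $C_2\gamma^2\le1/3$. Then $y=C_2na^2/s\le\frac13\log p$ by \eqref{eq:sp}, and $na^4\le1$ by \eqref{eq:range}. Since $s^2\le p^{2/3}$,
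\[
\int\Bigl(\frac{d\bar\PP_\tau}{d\QQ^n}\Bigr)^2d\QQ^n
=\E_{J_1,J_2}\bigl(\E_\QQ[G_{J_1}G_{J_2}]\bigr)^n
\le e^{C_2}\exp(2s^2p^{-2/3})\le e^{C_2+2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $A_0=26\sqrt2/\gamma$ and $\delta_0=\delta/A_0$. Write $\rho_j$, $\lambda_-$ and $R$ for the quantities of Definition~\ref{def:rate} at $\delta_0$. Choose $j$ with $\rho_j|c'u_j|\ge R/\sqrt d$. Put $x_j=\min\{1,(n\lambda_j)^{-1/2}\}$, with $x_j=1$ if $\lambda_j=0$.

\emph{Case 1: $x_j\ge\rho_j/2$.} Take $v=bx_ju_j$, so that $v'\Sigma v\le1/n$ and $|c'v|\ge R/C$. Use the design with $J=\{1\}$, $a=1/8$ and any factor $F$. By Lemma~\ref{lem:design}(iii), $\|Fe_1\|\le1\le208\sigma$. Let $\mathcal H=\{(\PP_{J,\tau v},\tau v):\tau\in[0,1]\}$, and let the first step be exact. Take $\QQ=\PP_{J,0}$. Since $|f(y-\mu)/f(y)-1|\le e^{|\mu|}-1$ and $\tilde X'v$ is bounded,
\[
\int\Bigl(\frac{d\PP_{J,\tau v}}{d\QQ}\Bigr)^2d\QQ\le1+C\,\E[T(\tilde X'v)^2]\le1+C/n .
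\]
The second moment for $n$ observations is at most $e^C$, and Lemma~\ref{lem:segment} gives \eqref{eq:lower}.

\emph{Case 2: $x_j<\rho_j/2$.} Then $\lambda_j>0$. With $y_j=\min\{1,\delta_0\sqrt{\lambda_-}/\lambda_j\}$ we have $\rho_j\le x_j+y_j$. Hence $y_j>\rho_j/2$, and in particular $\lambda_->0$. Use the design of Lemma~\ref{lem:hidden}, for which $\sigma^2\ge(\gamma\delta/26)^2=2\delta_0^2$.

If $\lambda_j\le\delta_0^2$, set $v_0=u_j$. Then $\|\Sigma v_0\|^2=\lambda_j^2\le\sigma^2v_0'\Sigma v_0$.

If $\lambda_j>\delta_0^2$, let $u_-$ be a unit eigenvector for $\lambda_-$; it is orthogonal to $u_j$. Set $v_0=u_-\pm y_ju_j$, with the sign chosen so that $|c'v_0|\ge y_j|c'u_j|$. Then
\[
\|\Sigma v_0\|^2=\lambda_-^2+y_j^2\lambda_j^2\le2\delta_0^2\lambda_-\le\sigma^2v_0'\Sigma v_0 .
\]
In both subcases, $v=bv_0/\sqrt2$ satisfies the conditions of Lemma~\ref{lem:hidden}, and $|c'v|\ge R/C$. With the factor given by that lemma, let
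\[
\mathcal H=\{(\PP_{J,\tau v},\tau v):\ \tau\in[0,1],\ J\subset\{1,\dots,p\},\ |J|=s\}.
\]
Let the first step report $h$ and $\dot h$ exactly, and take $\hat T=\Lambda(W_1)$. Assumption~\ref{as:first} holds because $\|\hat T-T\|_4\le\|N_J\|_4/4\le\delta$. Lemmas~\ref{lem:segment} and~\ref{lem:hidden} give \eqref{eq:lower}.

In both cases, Lemma~\ref{lem:member} gives $\mathcal H\subset\mathcal M(\hat\eta,\delta)$ and properties (iii)--(iv). The equality $\Sigma_\PP=\Sigma$ and property (i) follow from \eqref{eq:designX} and $h_Y=0$, since $M$ and $\bar w$ are common to the family. Property (ii) holds with the dictionary $W_1,\ \xi_1\sin(\pi W_1),\dots,\xi_p\sin(\pi W_1)$.
\end{proof}

\subsection{Proofs for Attainability}

Here $C$ denotes constants that depend only on $(d,\tl,B,\alpha)$. Write $\Delta=T-\hat T$ and $\Sigma_n=\E_n[T\tilde X\tilde X']$. Let $\mathcal X$ be the $\sigma$-field generated by $X_1,\dots,X_n$. The quantities $\check h$, $\hat u_j$, $\hat\sigma_j$ and $\varphi_j$ are all $\mathcal X$-measurable.

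\begin{lemma}[A regular covariate sample]\label{lem:event}
There is an event $E_1\in\mathcal X$ of probability at least $1-\alpha/2$ on which, for all $u,v\in\R^d$ and all $g:\mathcal I\to\R$ with $\|g\|_*\le1$,
\begin{align}
\|\Delta\|_{n,4}+\|(\check h-h)(\hat T)\|_{n,4}+\|(\dot{\check h}-\dot h)(\hat T)\|_{n,4}+\|\hat X-\tilde X\|_n&\le C\delta,\label{eq:e1}\\
|u'(\Sigma_n-\Sigma)v|&\le Cn^{-1/2}\|\Sigma^{1/2}u\|\,\|v\|,\label{eq:e2}\\
|\E_n[\tilde X'u\,g(T)]|&\le Cn^{-1/2}\|\Sigma^{1/2}u\|,\label{eq:e3}
\end{align}
and
\begin{equation}\label{eq:e4}
\|\Sigma^{1/2}u\|-Cn^{-1/2}\|u\|\le\|\tilde X'u\|_n\le C\bigl(\|\Sigma^{1/2}u\|+n^{-1/2}\|u\|\bigr).
\end{equation}
\end{lemma}

\begin{proof}
We apply Markov's inequality three times, each with failure probability $\alpha/6$.

By Jensen's inequality, the empirical version of the sum in Assumption~\ref{as:first} has mean at most $\delta$. Since $h$ is feasible in \eqref{eq:smooth}, the triangle inequality bounds the two errors of $\check h$ by twice the criterion at $h$. Also $\|\hat X-\tilde X\|\le\|(\check h_X-h_X)(\hat T)\|+B|\Delta|$. This gives \eqref{eq:e1}.

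Because $T\ge\tl$, the vector $\tilde X$ lies in the range of $\Sigma$ almost surely. Hence $\tilde X=\Sigma^{1/2}\bar X$, where $\bar X=(\Sigma^\dagger)^{1/2}\tilde X$ satisfies $\E[\bar X\mid T]=0$ and $\E\|\bar X\|^2\le d/\tl$. We have $\Sigma_n-\Sigma=\Sigma^{1/2}(\E_n-\E)[T\bar X\tilde X']$. Since $\|\tilde X\|\le2B$, the last factor has expected squared Frobenius norm at most $C/n$. This gives \eqref{eq:e2}.

Writing $g(T)=g(\tl)+\int_{\mathcal I}\dot g(t)\mathbf 1\{T>t\}\,dt$ yields
\[
\sup_{\|g\|_*\le1}\|\E_n[\bar Xg(T)]\|\le\|\E_n\bar X\|+\int_{\mathcal I}\|\E_n[\bar X\mathbf 1\{T>t\}]\|\,dt .
\]
Each average on the right has mean zero, so the right side has expectation at most $2\{d/(n\tl)\}^{1/2}$. This gives \eqref{eq:e3}.

Finally, \eqref{eq:e2} with $v=u$ implies $\bigl|\|\Sigma_n^{1/2}u\|-\|\Sigma^{1/2}u\|\bigr|\le Cn^{-1/2}\|u\|$. Since $\|\Sigma_n^{1/2}u\|\le\|\tilde X'u\|_n\le\tl^{-1/2}\|\Sigma_n^{1/2}u\|$, we obtain \eqref{eq:e4}.
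\end{proof}

\begin{lemma}[Balancing preserves the instruments]\label{lem:inst}
$K_1$ can be chosen so that, on $E_1$ and for every $j$,
\[
\|\varphi_j\|_n\le\hat\sigma_j,\qquad\|\varphi_j-\tilde X'\hat u_j\|_n\le C\delta .
\]
\end{lemma}

\begin{proof}
The constraint set in \eqref{eq:proj} is closed and convex and contains zero. Projection onto it does not increase the norm, so $\|\varphi_j\|_n\le\|\hat X'\hat u_j\|_n=\hat\sigma_j$. By \eqref{eq:e1}, the second claim follows once we find a feasible point within $C\delta$ of $\hat X'\hat u_j$. If $\hat\sigma_j\le\delta$, zero is such a point.

If $\hat\sigma_j>\delta$, we show that $\tilde X'\hat u_j$ is feasible. By \eqref{eq:e1}, \eqref{eq:e4} and $n^{-1/2}\le\delta$,
\[
\|\tilde X'\hat u_j\|_n+\|\Sigma^{1/2}\hat u_j\|\le C\hat\sigma_j .
\]
For $g\in\mathcal G_n$ we have $|g(T)-g(\hat T)|\le|\dot g(\hat T)||\Delta|+\Delta^2/2$. H\"older's inequality and $\delta\le n^{-1/4}$ then give
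\[
\|g(T)-g(\hat T)\|_n\le C(n^{-1/4}\delta+\delta^2)\le Cn^{-1/2}.
\]
Together with \eqref{eq:e3} and Cauchy--Schwarz, this yields $\operatorname{Imb}(\tilde X'\hat u_j)\le C\hat\sigma_j/\sqrt n$. The constant does not involve $K_1$, and we take $K_1$ to be at least this constant.
\end{proof}

\begin{lemma}[Moment expansion]\label{lem:moment}
$K_2$ can be chosen so that, on an event $E_2\subset E_1$ of probability at least $1-\alpha$, for every $j$ and every $\vartheta\in\Theta$,
\[
\bigl|\E_n[\varphi_j(\hat m-\hat r'\vartheta)]-\E_n[\varphi_jT\tilde X'](\theta-\vartheta)\bigr|\le K_2\hat\sigma_j/\sqrt n .
\]
\end{lemma}

\begin{proof}
Let $H(t)=(h_Y(t),\,t\,h_X(t)')'$, define $\check H$ from $\check h$ in the same way, and put $g=\check H-H$. The vector $\hat\psi=(\hat m,\hat r')'$ can be written as
\[
\hat\psi=(Y,\,DX')'-\check H(\hat T)-\dot{\check H}(\hat T)(D-\hat T).
\]
Let $\psi=T(\tilde X'\theta,\,\tilde X')'$. By \eqref{eq:plm}, $\E[(Y,DX')'\mid X]=H(T)+\psi$. Hence, for each observation,
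\[
\E[\hat\psi\mid\mathcal X]-\psi=-g(\hat T)-\dot g(\hat T)\Delta+\{H(T)-H(\hat T)-\dot H(\hat T)\Delta\}.
\]
We have $\|g\|_*\le C$ and, on $E_1$, $\|\dot g(\hat T)\|_{n,4}\le C\delta\le Cn^{-1/4}$. Each coordinate of $g/C$ therefore belongs to $\mathcal G_n$, and the constraint in \eqref{eq:proj} gives $\|\E_n[\varphi_jg(\hat T)]\|\le C\hat\sigma_j/\sqrt n$. On $E_1$, the other two terms have $\|\cdot\|_n$-norm at most $C\delta^2\le Cn^{-1/2}$. Since $\|\varphi_j\|_n\le\hat\sigma_j$,
\[
\bigl\|\E_n[\varphi_j\{\E[\hat\psi\mid\mathcal X]-\psi\}]\bigr\|\le C\hat\sigma_j/\sqrt n\quad\text{on }E_1 .
\]
Given $\mathcal X$, the vectors $\hat\psi_i$ are independent with covariance matrices bounded by $C$. Thus $\E_n[\varphi_j\{\hat\psi-\E[\hat\psi\mid\mathcal X]\}]$ has conditional second moment at most $C\hat\sigma_j^2/n$. By Chebyshev's inequality, its norm is at most $C\hat\sigma_j/\sqrt n$ for all $j$, outside an event of probability $\alpha/2$. Add the two bounds and multiply by the vector $(1,-\vartheta')$, whose norm is at most $\sqrt2$.
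\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Work on $E_2$. Lemma~\ref{lem:moment} with $\vartheta=\theta$ gives $\theta\in\hat\Theta$. Take any $\vartheta\in\hat\Theta$, and put $v=\vartheta-\theta$, $v_j=u_j'v$ and $\omega=\|\Sigma^{1/2}v\|$. Note that $\|v\|\le2$.

\emph{A bound in each eigendirection.} Lemma~\ref{lem:moment} gives $|\E_n[\varphi_jT\tilde X'v]|\le2K_2\hat\sigma_j/\sqrt n$. Replacing $\varphi_j$ by $\tilde X'\hat u_j$, and using Lemma~\ref{lem:inst} and \eqref{eq:e4}, we get
\[
|\hat u_j'\Sigma_nv|\le C\hat\sigma_j/\sqrt n+C\delta(\omega+n^{-1/2}).
\]
For any unit vector $u$, \eqref{eq:e1} and \eqref{eq:e4} give
\[
\sum_j|u'\hat u_j|\,\hat\sigma_j\le\sqrt d\,\|\hat X'u\|_n\le C(\|\Sigma^{1/2}u\|+\delta).
\]
Expand $u$ in the basis $(\hat u_j)$, and use \eqref{eq:e2} to replace $\Sigma_n$ by $\Sigma$. This yields
\[
|u'\Sigma v|\le C_3\{n^{-1/2}\|\Sigma^{1/2}u\|+\delta(\omega+n^{-1/2})\}
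\]
for a constant $C_3\ge1$. Taking $u=u_j$,
\begin{equation}\label{eq:key}
\lambda_j|v_j|\le C_3\{(\lambda_j/n)^{1/2}+\delta(\omega+n^{-1/2})\},\qquad j=1,\dots,d .
\end{equation}

\emph{A bound on $\omega$.} Let $A_1=2dC_3$, $\delta_1=A_1\delta$ and $\lambda_-=\lambda_-(\delta_1)$. If $\lambda_j>\delta_1^2$, then \eqref{eq:key} gives
\[
\sqrt{\lambda_j}\,|v_j|\le C_3n^{-1/2}+(\omega+n^{-1/2})/(2d).
\]
Otherwise $\sqrt{\lambda_j}\,|v_j|\le2\sqrt{\lambda_-}$. Since $\omega\le\sum_j\sqrt{\lambda_j}\,|v_j|$, summing and moving $\omega/2$ to the left gives $\omega\le C(n^{-1/2}+\sqrt{\lambda_-})$.

\emph{Conclusion.} If $\lambda_j>\delta_1^2$, insert this bound in \eqref{eq:key} and use $\delta\le\sqrt{\lambda_j}$ to obtain
\[
|v_j|\le C\Bigl\{\frac1{\sqrt{n\lambda_j}}+\frac{\delta_1\sqrt{\lambda_-}}{\lambda_j}\Bigr\}.
\]
If $\lambda_j\le\delta_1^2$, then $\rho_j(\delta_1)=1$. As $|v_j|\le2$ in all cases, $|v_j|\le C\rho_j(\delta_1)$ for every $j$. Hence $|c'v|\le\sum_j|c'u_j||v_j|\le C\sqrt d\,R_n(c,\Sigma,\delta_1)$.
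\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
We may assume $c\ne0$. By \eqref{eq:lower}, any $\ell$ that qualifies in the definition of $L_n$ is at least $(1-\alpha)^2C_0^{-2}R_n(c,\Sigma,\delta/A_0)$ for each $\Sigma\in\mathcal S_{\ge2}$. For the upper bound, apply Theorem~\ref{th:upper} to the interval $\{c'\vartheta:\vartheta\in\hat\Theta\}$. Monotonicity of $R_n$ lets us replace $A_0$ and $A_1$ by $A$. If the stated window contains no eigenvalue, then $\lambda_-(\delta/A)=\lambda_-(A\delta)$, so $R_n(c,\Sigma,A\delta)\le A^2R_n(c,\Sigma,\delta/A)$.
\end{proof}

\section{Proofs for Section~\ref{sec:cons}}

By Corollary~\ref{cor:minimax}, it is enough to evaluate $R_n$. Always $R_n(e_1,\Sigma,\cdot)\le1$. For $\beta\in[1,2]$ and $0<\lambda_j\le1$, the inequality $\min\{1,y\}\le y^{\beta/2}$ gives
\[
\rho_j(A\delta)\le(n\lambda_j)^{-1/2}+\min\{1,A^2\delta^2/\lambda_j\}\le\{n^{-1/2}+(A\delta)^\beta\}\lambda_j^{-\beta/2}.
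\]
Therefore, when $e_1\in\operatorname{Range}(\Sigma)$,
\begin{equation}\label{eq:beta}
R_n(e_1,\Sigma,A\delta)\le\{n^{-1/2}+(A\delta)^\beta\}\{e_1'(\Sigma^\dagger)^\beta e_1\}^{1/2}.
\end{equation}
For a unit vector $u$ and $0<\mu\le\delta^2/A^2$, the positive definite matrix $\Sigma_{\mu,u}=I-(1-\mu)uu'$ satisfies
\begin{equation}\label{eq:spike}
R_n(e_1,\Sigma_{\mu,u},\delta/A)\ge|e_1'u|,\qquad e_1'\Sigma_{\mu,u}^{-\beta}e_1\le1+(e_1'u)^2\mu^{-\beta}.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
(i) Here $\lambda_-(A\delta)=0$ throughout the class, so $R_n(e_1,\Sigma,A\delta)^2\le e_1'\Sigma^\dagger e_1/n\le1/(n\nu^2)$. The matrix $\operatorname{diag}(\nu^2,1,\dots,1)$ belongs to the class. It gives the matching lower bound, because $\nu>\delta\ge n^{-1/2}$.

(ii) The upper bound follows from $R_n\le1$ and \eqref{eq:beta} with $\beta=1$. For the lower bound, take $\mu=\min\{\delta^2/A^2,\nu^2\}\ge\lambda$ and $(e_1'u)^2=\mu/(2\nu^2)$. By \eqref{eq:spike}, $e_1'\Sigma_{\mu,u}^{-1}e_1\le1+1/(2\nu^2)\le1/\nu^2$, so $\Sigma_{\mu,u}\in\mathcal S(\nu,\lambda)$. Its rate is at least $2^{-1/2}\min\{1,\delta/(A\nu)\}$.
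\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
The upper bound is \eqref{eq:beta}. The matrix $I\in\mathcal S_\beta$ gives the lower bound $n^{-1/2}$. With $\mu=\delta^2/A^2$ and $(e_1'u)^2=\mu^\beta$, \eqref{eq:spike} shows that $\Sigma_{\mu,u}\in\mathcal S_\beta$ and gives the lower bound $(\delta/A)^\beta$.
\end{proof}

\begin{proof}[Verification of Examples~\ref{ex:cliff} and~\ref{ex:leak}]
In Example~\ref{ex:cliff}, the unit eigenvalue always contributes at least $(2n)^{-1/2}$ to the rate. If $\mu>A^2\delta^2$, then $\lambda_-(A\delta)=0$ and $R_n(e_1,\Sigma,A\delta)^2\le2/n$. If $\mu\le\delta^2/A^2$, the direction $u$ contributes exactly $\sqrt\mu$ at both $\delta/A$ and $A\delta$. When $A\delta<1$, the other direction contributes at most $n^{-1/2}+\sqrt\mu$. When $A\delta\ge1$, we have $n\le A^4$, and $R_n\le1\le A^2n^{-1/2}$.

In Example~\ref{ex:leak}, $e_1$ is an eigenvector and $\lambda_-(\delta/A)=\lambda_-(A\delta)=\mu$. Each of the two displayed terms is at most one, so the truncation in Definition~\ref{def:rate} changes only constants.
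\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{3pt}

\hspace*{-1.5em}Ahn, H., and J.~L. Powell (1993): ``Semiparametric Estimation of Censored Selection Models with a Nonparametric Selection Mechanism,'' \emph{Journal of Econometrics}, 58, 3--29.

Arga\~naraz, F., and J.~C. Escanciano (2026): ``When Is Neyman-Orthogonal Inference Feasible? Existence and Relevance,'' arXiv:2303.11418, version dated September 25, 2026 (first version 2023).

Athey, S., G.~W. Imbens, and S. Wager (2018): ``Approximate Residual Balancing: Debiased Inference of Average Treatment Effects in High Dimensions,'' \emph{Journal of the Royal Statistical Society, Series B}, 80, 597--623.

Balakrishnan, S., E.~H. Kennedy, and L. Wasserman (2023): ``The Fundamental Limits of Structure-Agnostic Functional Estimation,'' arXiv:2305.04116.

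Bennett, A., N. Kallus, X. Mao, W. Newey, V. Syrgkanis, and M. Uehara (2023): ``Inference on Strongly Identified Functionals of Weakly Identified Functions,'' arXiv:2208.08291.

Boucheron, S., G. Lugosi, and P. Massart (2013): \emph{Concentration Inequalities}, Oxford University Press.

Cai, T.~T., and Z. Guo (2017): ``Confidence Intervals for High-Dimensional Linear Regression: Minimax Rates and Adaptivity,'' \emph{Annals of Statistics}, 45, 615--646.

Chamberlain, G. (1986): ``Asymptotic Efficiency in Semi-Parametric Models with Censoring,'' \emph{Journal of Econometrics}, 32, 189--218.

Dufour, J.-M. (1997): ``Some Impossibility Theorems in Econometrics with Applications to Structural and Dynamic Models,'' \emph{Econometrica}, 65, 1365--1387.

Graham, E., and A. Rotnitzky (2026): ``On Local Inference for Functionals of Ill-Posed Inverse Problems,'' arXiv:2610.19350.

Gu, Y., Q. Yin, T. Cai, and J. Fan (2026): ``Optimally Taming Biases in Black-Box Models for Efficient Semiparametric Estimation,'' arXiv:2606.06368.

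Honor\'e, B.~E., and L. Hu (2020): ``Selection without Exclusion,'' \emph{Econometrica}, 88, 1007--1029.

Hu, H., and D. Simchi-Levi (2026): ``Sharp Structure-Agnostic Minimax Risk for Partial Linear Models,'' arXiv:2609.07997.

Ingster, Y.~I., A.~B. Tsybakov, and N. Verzelen (2010): ``Detection Boundary in Sparse Regression,'' \emph{Electronic Journal of Statistics}, 4, 1476--1526.

Javanmard, A., and A. Montanari (2014): ``Confidence Intervals and Hypothesis Testing for High-Dimensional Regression,'' \emph{Journal of Machine Learning Research}, 15, 2869--2909.

Mikusheva, A., and L. Sun (2022): ``Inference with Many Weak Instruments,'' \emph{Review of Economic Studies}, 89, 2663--2686.

Pan, Z., and Y. Zhang (2024): ``Locally Robust Semiparametric Estimation of Sample Selection Models without Exclusion Restrictions,'' arXiv:2412.01208.

Severini, T.~A., and G. Tripathi (2012): ``Efficiency Bounds for Estimating Linear Functionals of Nonparametric Regression Models with Endogenous Regressors,'' \emph{Journal of Econometrics}, 170, 491--498.

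Song, Z. (2026): ``Minimax Slope Estimation and Support Recovery under Weak Gaussian Selection,'' arXiv:2610.24749.

Zubizarreta, J.~R. (2015): ``Stable Weights that Balance Covariates for Estimation with Incomplete Outcome Data,'' \emph{Journal of the American Statistical Association}, 110, 910--922.

\endgroup
\end{document}
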